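# Limits of causal supervision in tunable dynamical systems with unpredictable inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stern et al. proposed training dynamical systems with a local contrastive rule and a causal supervisor that nudges only the outputs. We prove limits on this approach when the input is an unpredictable Markov process. We first treat stable, fully tunable networks that are linear in their state, with inputs that either add to the forces or gate the couplings. Over long episodes, the update of every causal supervisor is a linear transform of the equal-time correlation between nudge and activity. This gives a sharp dichotomy for slow learning of realizable, nondegenerate tasks, however overparameterized the network. A smooth, error-driven causal supervisor of the outputs that converges exponentially from a positive-measure set of initial weights exists if and only if the task needs no hidden node. Gradient descent does so for every such task. In almost every gated network of $N$ nodes, there is a distribution of realizable tasks on which causal nudging of $\mu$ prescribed nodes has root-mean-square gradient alignment at most $\sqrt{2\mu/N}$. Finally, for Lipschitz nonlinear networks with Gaussian inputs, we prove an error floor for the mean update of the forward supervisor. On a $d$-channel lag task with zero initial input weights, at least a fraction $1-2.2/d$ of the target variance is never learned, at any network size.

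## I. Introduction

An organism or device that learns while it operates does not know what its environment will do next. To respond well it must retain the right information about the past. Evidence that it has retained the wrong information arrives later, as an error, when the missing information is already gone.

Contrastive learning lets a physical network adjust itself by comparing a free state with a nudged one [1,2]. For trajectories, exact gradients can be obtained from time-reversed replay or from periodicity [3–5], and Bösch et al. give general sufficient conditions [6]. Stern et al. [7] instead relaxed exactness. They extended a rule for fixed points [8] to arbitrary dynamics and paired it with a *forward supervisor*, which nudges the outputs and lets the perturbation spread forward in time. They argued that exact descent generally requires nudging every node, and proposed asking only for positive average alignment with the gradient. They called this Probably Approximately Right (PAR) supervision and demonstrated it numerically in five classes of systems. They left open when PAR supervision succeeds, and whether overparameterization sustains it as tasks grow harder.

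Known constraints on physical learning include conservation laws [9,10] and the limits that reciprocity places on static responses [11]. In algorithmic learning, dropping memory terms from the gradient has long been known to be hazardous [12]. Recent work studies particular truncated rules, analytically in linear networks [13] and numerically for parameters that write to memory [14]. We know of no earlier bound that covers all causal supervisors of the contrastive rule.

Here we prove such bounds for inputs whose future cannot be predicted beyond their present value. In networks linear in their state, the propagated nudge carries only its equal-time correlation with the activity. We count exactly how many directions of the gradient this misses, and show that one necessary hidden node is enough to prevent fast convergence from almost every initial condition (Sec. II). For the forward supervisor we also obtain error floors in nonlinear networks (Sec. III). Lastly, we show that in generic gated networks, guaranteeing any fixed alignment requires nudging a fixed fraction of all nodes (Sec. IV). The demonstrations of Ref. [7] use periodic or repeated signals, so our results do not contradict them.

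## II. Contrastive learning from unpredictable inputs

Consider a network with state $x\in\mathbb R^N$, whose first $m$ nodes are the outputs $y=Px$. Write $\bar x=(x,1)$. The free dynamics are

$$\dot x=W\phi(x,u),\qquad W\in\mathbb R^{N\times D},\tag{1}$$

with every entry of $W$ tunable. We call $\phi$ the *activity*, and treat two classes together.

* **Additive networks.** Here $\dot x=Ax+b+Bu$ and $\phi=(\bar x,u)$. The input $u\in\mathbb R^d$ is a stationary Ornstein–Uhlenbeck process with mean zero and $\mathbb E\,u(t)u(s)^T=e^{-\kappa|t-s|}I$. These are the linear networks of Ref. [7], with tunable leaks and biases.
* **Gated networks.** Here $\dot x=A_kx+b_k$ while $u=k$. The input is a stationary irreducible Markov chain with $q\ge2$ states and rate matrix $Q$. With $\chi_k$ the indicator of $u=k$, we have $\phi=(\chi_1\bar x,\dots,\chi_q\bar x)$. First-order kinetics with externally switched rates have this form. The response is nonlinear in the input history.

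Let $A_u$ be the Jacobian, equal to $A$ in the additive case, and let $S(t,s)$ be its propagator. We call $W$ *stable* if $\|S(t,s)\|\le Ke^{-\gamma(t-s)}$ for some $K,\gamma>0$ and all input signals. The Dyson series shows that the stable weights form an open set $\Omega$. It also shows that the stationary trajectory, viewed in $L^2$, is analytic in $W\in\Omega$. In this section $x$ is always that trajectory.

A *task* is the output $y^*$ of a stable teacher network of the same class, driven by the same input. Its *order* $r\ge m$ is the least number of nodes in any such teacher. The task *needs a hidden node* if $r>m$. The cost per unit time is

$$C(W)=\tfrac12\,\mathbb E|y-y^*|^2,$$

and a *solution* is a stable $W$ with $C(W)=0$.

### A. Causal supervisors

A supervisor applies a force $\eta\,n(t)$ to a fixed set $M$ of $\mu$ nodes. The clamped trajectory is $x+\eta\delta$. The local rule of Ref. [7], per unit time and learning rate, is

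$$\Delta_T=\frac1T\int_0^T\delta\,\phi^T\,dt,\qquad \dot\delta=A_u\delta+n.\tag{2}$$

We call the supervisor *causal* if it cannot foresee the input. Formally, $n$ and $\delta$ are progressively measurable for a filtration that contains the input history, and relative to which $u$ is Markov with its original transition law. We assume that $n(t)$ and $\delta(0)$ have uniformly bounded fourth moments.

A causal supervisor may know the weights and the teacher, observe every node, remember the whole past, and compute without limit. The forward supervisor is the special case $n=P^T(y^*-y)$. Clamping the outputs, so that $P\delta=y^*-y$, is also covered when the hidden subnetwork is stable, since it amounts to the causal force $n=\dot\delta-A_u\delta$.

### B. What the local rule can see

Let $\Sigma=\mathbb E\,\phi\phi^T$, with range $\Phi$ and rank $\rho$.

**Theorem 1.** *For every stable $W$ there is an invertible linear map $\mathcal L_W$, affine in $W$ and independent of the task, such that every causal supervisor satisfies*

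$$\Delta_T=\mathcal L_W^{-1}\Big[\frac1T\int_0^T n\,\phi^T\,dt\Big]+O(T^{-1/2})\quad\text{in }L^2.\tag{3}$$

*Proof.* Put $Y=\delta\phi^T$. By causality,

$$dY=(-\mathcal L_WY+n\phi^T)\,dt+d\mathcal X,\tag{4}$$

where $\mathcal X$ is a martingale started at zero. For additive networks,

$$\mathcal L_WY=-AY-YG^T,$$

where $G\phi=(W\phi,0,-\kappa u)$ is the drift of $\phi$. For gated networks, $Y$ has blocks $Y_k=\chi_k\delta\bar x^T$, and

$$(\mathcal L_WY)_k=-A_kY_k-Y_k\bar A_k^T-\sum_jQ_{jk}Y_j,$$

where $\bar A_k\bar x=(A_kx+b_k,0)$. These are the standard second-moment operators of linear and Markov jump systems [15].

To see that $\mathcal L_W$ is invertible, set $n=0$ and start from arbitrary deterministic values of $\delta,x,u$. Then $\mathbb EY(t)=e^{-t\mathcal L_W}Y(0)$. This tends to zero, because $\delta$ decays and $\phi$ stays bounded in $L^2$. Such initial matrices span $\mathbb R^{N\times D}$, so every eigenvalue of $\mathcal L_W$ has positive real part.

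Now integrate Eq. (4) over $[0,T]$ and divide by $T$. Stability and the moment assumption give $\mathbb E|Y(t)|^2=O(1)$ and $\mathbb E|\mathcal X(T)|^2=O(T)$, which proves Eq. (3). ∎

Since $\phi\in\Phi$ almost surely, all long-episode updates lie in the space

$$V_M(W)=\mathcal L_W^{-1}\{v:\text{ the rows of }v\text{ lie in }\Phi\text{ and vanish outside }M\},\qquad\dim V_M=\mu\rho.\tag{5}$$

A stationary supervisor has mean update $\mathcal L_W^{-1}\mathbb E[n\phi^T]$. Every element of $V_M$ is attained, by taking $n=v\Sigma^+\phi$, where $\Sigma^+$ is the pseudoinverse.

For the forward supervisor, the mean update is $\mathcal L_W^{-1}P^T\mathbb E[(y^*-y)\phi^T]$. This is the delta rule followed by an invertible map. Learning therefore stops as soon as the error is uncorrelated with the present activity, however large the error remains.

### C. What the gradient can see

Let $J$ be the derivative of $W\mapsto y(0)\in L^2$, and let $R$ be its rank. The gradient $\nabla C=J^*(y-y^*)$ lies in the $R$-dimensional space $\mathcal R=(\ker J)^\perp$.

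Two numbers determine $R$. The first is $c=\operatorname{rank}\mathbb E\,\bar x\bar x^T$. The second is the observable dimension $o=N-\dim\mathcal N$, where $\mathcal N$ is the largest subspace of $\ker P$ invariant under every $A_u$.

**Theorem 2.** *For every stable $W$, we have $\rho=c+d$ in the additive case and $\rho=qc$ in the gated case. In both cases,*

$$R=m\rho+(\rho-c)(o-m).\tag{6}$$

*Almost every stable $W$ has $c=N+1$ and $o=N$. Every solution of a task of order $r$ has $o\ge r$.*

The proof is in Appendix A. The first term in Eq. (6) is the number of directions available to causal supervision of the outputs, and the second is the deficit. Since $\rho>c$, the deficit is positive whenever $o>m$. If the task needs a hidden node, the deficit is thus positive at every solution, in networks of every size.

### D. Tasks that need hidden nodes

Call a causal supervisor *regular* if it has three properties:

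* at fixed weights, its nudge $n_W$ is jointly stationary with the input;
* the map $W\mapsto n_W(0)\in L^2$ is $C^2$ on an open subset of $\Omega$;
* $n_W=0$ at solutions.

The forward supervisor and its clamped version are regular. We model slow learning over long episodes by the mean flow in training time $\tau$,

$$\frac{dW}{d\tau}=f(W)=\mathcal L_W^{-1}\,\mathbb E[n_W\phi_W^T].\tag{7}$$

We say that learning is *fast* if there is a solution $Z$ in the supervisor's domain with $|W(\tau)-Z|=O(\tau^{-k})$ for every $k$. Exponential convergence at any rate is fast.

**Theorem 3.** *Fix a task of order $r$ whose target has nonsingular covariance, and any $N\ge r$.*

*(a) Gradient flow converges exponentially to a solution from a nonempty open set of initial weights.*

*(b) So does Eq. (7), for a suitable regular supervisor that nudges $r$ nodes, including the outputs.*

*(c) If $r>m$, then for every regular supervisor that nudges only the outputs, the initial weights from which learning is fast have Lebesgue measure zero. In gated networks the same holds for every set of $\mu\le r/2$ nudged nodes.*

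Part (c) is proved in Appendix B, and parts (a) and (b) in Appendix C.

When $r=m$, the supervisor in (b) nudges only the outputs, so the dichotomy is sharp. That supervisor uses knowledge of the gradient, and serves only to locate the threshold. For gated networks, the least number of nudged nodes that permits fast learning from a positive-measure set lies between $r/2$ and $r$, whatever $N$ is.

For the forward supervisor, part (c) can be stated in terms of the cost. On compact subsets of $\Omega$ we have $|f|\le K\sqrt C$. Hence, from almost every initial condition, either the weights leave every such subset, or the cost fails to decay faster than every power of $\tau$.

## III. Demonstrations

Theorem 3 covers all regular supervisors, but does not say how much error remains. For the forward supervisor we now give an explicit floor, valid also for nonlinear dynamics and episodes of any length.

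### A. Nonlinear networks

Let $u$ be the Ornstein–Uhlenbeck input, and consider

$$\dot x=F(x;\theta)+Bu,\qquad x(0)=x^0,\qquad y=Px,\tag{8}$$

where $F$ is $C^1$ in $x$ with bounded Jacobian. This includes the Kuramoto and leaky integrate-and-fire equations of Ref. [7]. Take a linear target

$$y^*(t)=\int_0^\infty H(ds)\,u(t-s),$$

where $H$ is a finite $m\times d$ matrix-valued measure. Its equal-time correlation with the input is

$$H_\kappa=\mathbb E\,y^*(t)u(t)^T=\int_0^\infty e^{-\kappa s}H(ds).$$

Each training step adds $\alpha\,\mathbb E\int_0^T\delta u^Tdt$ to $B$. Here $\delta$ is the linear response to the forward supervisor, with $\delta(0)=0$. Between steps, $\alpha$, $T$, $\theta$ and $x^0$ may be changed in any way that does not depend on the next input realization.

**Theorem 4.** *Let $E\subset\mathbb R^d$ be spanned by the rows of the initial matrix $B_0$ and the rows of $H_\kappa$. Let $\Pi$ project orthogonally onto $E^\perp$. After any number of steps, $B\Pi=0$, and at every time $t$,*

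$$\mathbb E|y(t)-y^*(t)|^2\ \ge\ \mathbb E\Big|\int_0^\infty H(ds)\,\Pi u(t-s)\Big|^2.\tag{9}$$

*Proof.* We use a Gaussian splitting familiar from analyses of feature learning [16]. The processes $u_\perp=\Pi u$ and $u_\parallel=u-u_\perp$ are independent. Split the target accordingly as $y^*=y^*_\parallel+y^*_\perp$.

Suppose that $B\Pi=0$, as holds initially. Then $y$ and the propagator $S$ of the linearized dynamics depend only on $u_\parallel$, and

$$\delta(t)=\int_0^tS(t,s)P^T\big[(y^*_\parallel-y)(s)+y^*_\perp(s)\big]\,ds.$$

For $s\le t$,

$$\mathbb E\,y_\perp^*(s)u_\perp(t)^T=e^{-\kappa(t-s)}H_\kappa\Pi=0.$$

Conditioning on $u_\parallel$ therefore gives $\mathbb E\,\delta(t)u_\perp(t)^T=0$, so the step preserves $B\Pi=0$. Finally, $y^*_\perp$ has mean zero and is independent of $y-y^*_\parallel$, which gives Eq. (9). ∎

Thus training can add at most $m$ input directions to those the network received initially.

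### B. A two-node filter

For a unit vector $a\in\mathbb R^d$, take the teacher

$$\dot x_1^*=-x_1^*-(1+\kappa)x_2^*+a\cdot u,\qquad \dot x_2^*=-x_2^*+a\cdot u,\qquad y^*=x_1^*.$$

Its transfer function from $a\cdot u$ is $(s-\kappa)/(s+1)^2$, so $H_\kappa=0$. By Eq. (9), a fraction $|\Pi a|^2$ of the target variance is never learned. If $B_0$ has independent, identically distributed centered Gaussian entries and $N\le d$, this fraction has mean $1-N/d$. Every network of the form (8) with such an initialization therefore needs $N\ge d/2$ to explain half the variance on average.

By contrast, give a two-node network the teacher's recurrent couplings and tune only $B$. The long-episode cost is a convex quadratic with minimum zero, so gradient flow solves the task exponentially from every $B_0$.

### C. A lag task with many channels

The floor does not require a tuned cancellation. Consider the unit-variance target

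$$y^*(t)=d^{-1/2}\sum_{j=1}^du_j(t-j/\kappa).$$

The matrix $\Lambda_{ij}=e^{-|i-j|}$ has row sums below $\coth\frac12<2.2$, so $\|\Lambda\|<2.2$. Summing over an orthonormal basis $\{e\}$ of $E$ gives $\operatorname{Var}y^*_\parallel=d^{-1}\sum_e e^T\Lambda e$. Hence

$$\mathbb E|y-y^*|^2\ \ge\ 1-\frac{2.2\,(1+\operatorname{rank}B_0)}{d}.\tag{10}$$

With $B_0=0$, this bound is independent of the network's size and nonlinearity.

For comparison, tune $B$ by gradient flow in the chain $\dot x_a=-x_a+x_{a+1}+(Bu)_a$, with $x_{N+1}=0$ and output $x_1$. The long-episode cost is again a convex quadratic. The available impulse responses span $t^je^{-t}$ for $j<N$, and these functions become dense in $L^2(0,\infty)$ as $N\to\infty$. The input is mean-square continuous with bounded spectral density, so such filters approximate each delay in mean square. From the same initial condition $B_0=0$, the final error of gradient flow thus tends to zero as $N\to\infty$.

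## IV. Gradient alignment

We return to Eq. (1) and arbitrary causal supervisors. Let $\Pi_V$ project orthogonally onto $V_M(W)$. By Theorem 1, the largest possible cosine between a long-episode update and $-\nabla C$ is

$$\mathcal A=\frac{|\Pi_V\nabla C|}{|\nabla C|}.$$

**Theorem 5.** *Fix a stable $W$ and a set $M$ with $\mu\rho<R$. For output supervision this condition is simply $o>m$.*

*(a) There are teachers arbitrarily close to $W$ for which $\nabla C(W)\ne0$ and $\mathcal A=0$.*

*(b) Every neighborhood of $W$ carries a distribution of teachers with $\mathbb E\mathcal A^2\le\mu\rho/R$.*

*(c) Suppose also that $c=N+1$. The teachers in (a) can be chosen within distance $O(\varepsilon)$ of $W$, where $\varepsilon$ is the initial root-mean-square error. Yet every absolutely continuous training path from $W$ that is tangent to the spaces $V_M$ and halves this error has length at least $k_0\sqrt\varepsilon$. Here $k_0>0$ is independent of $\varepsilon$, for small $\varepsilon$.*

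*Proof.* Consider teachers $W^*\in W+\mathcal R$. The map $W^*\mapsto J^*(y_W-y_{W^*})\in\mathcal R$ has derivative $-J^*J$ at $W$, which is invertible on $\mathcal R$. By the inverse function theorem, every small $g\in\mathcal R$ is the gradient for a nearby teacher. Since $J$ is injective on $\mathcal R$, these teachers satisfy $|W^*-W|=O(\varepsilon)$.

For (a), choose $g\neq0$ in $\mathcal R\cap V_M^\perp$, which has dimension at least $R-\mu\rho$.

For (b), choose $g$ uniformly on a small sphere in $\mathcal R$. Then

$$\mathbb E\mathcal A^2=\operatorname{tr}(\Pi_V\Pi_{\mathcal R})/R\le\mu\rho/R.$$

For (c), we use the argument behind the ball–box estimate of sub-Riemannian geometry [17]. Put

$$\psi(W')=\varepsilon^{-1}\,\mathbb E[(y^*-y_W)\cdot y_{W'}].$$

Halving the error requires $\psi$ to increase by at least $\varepsilon/2$. Also $\nabla\psi(W)=-\nabla C(W)/\varepsilon$ is orthogonal to $V_M(W)$.

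On a small fixed ball around $W$ we have $\Phi=\mathbb R^D$, so $V_M(W')$ varies smoothly. On that ball $\nabla\psi$ is bounded and Lipschitz, uniformly in the teacher. Its projection onto $V_M(W')$ therefore has norm at most $K|W'-W|$. A tangent path of length $L$ inside the ball changes $\psi$ by at most $KL^2/2$, so $L\ge\sqrt{\varepsilon/K}$. A path that leaves the ball has length at least its radius. ∎

Part (a) gives tasks on which the PAR condition, averaged over inputs at the weights $W$, fails for every causal supervisor acting on $M$. Part (c) shows that a supervisor that changes strategy during training can escape only by a detour.

For almost every stable $W$, Theorem 2 turns part (b) into

$$\mathbb E\mathcal A^2\le\frac{2\mu}{N}\quad\text{(gated)},\qquad\mathbb E\mathcal A^2\le\frac{\mu}{N}+\frac{\mu}{d}\quad\text{(additive)}.\tag{11}$$

To guarantee alignment $\mathcal A_0$ on all nearby tasks in such a gated network, one must nudge at least $\mathcal A_0^2N/2$ nodes. Nudging all $N$ nodes makes $V_M$ the whole weight space and gives $\mathcal A=1$. Measured in nudged nodes, a fixed approximate guarantee is therefore cheaper than exactness by at most a constant factor.

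## V. Discussion

For the networks of Eq. (1), both questions left open in Ref. [7] come down to the count in Eq. (6). Causal output supervision has enough directions exactly when there is no observable hidden state. Adding nodes cannot remove the deficit at a solution. The cause is the unpredictability of the input: the response to a nudge meets only later activity, whose conditional mean is fixed by the activity at the time of the nudge. Non-reciprocity plays no part in this argument.

The results have limits. Theorem 3 does not exclude slow convergence, although Appendix B shows that it can occur only at degenerate solutions. It also allows a large network to reach a small nonzero error by acting as a reservoir. Theorems 3 and 4 concern mean updates, and so ignore diffusion caused by sampling noise. Our bounds on *all* causal supervisors assume dynamics linear in the state and full tunability. For general nonlinear networks we have bounded only the forward supervisor.

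Two familiar resources lie outside our assumptions. A supervisor can replay recorded inputs, and so know their future [3,6]. Alternatively, the local rule can keep eligibility traces [18], which add variables to $\phi$. Finding the least such memory that restores fast learning is a natural next problem.

## Appendix A: Counting directions

We prove Theorem 2. The argument is an infinitesimal form of the uniqueness of minimal linear and bilinear realizations [19].

**Lemma A.** *Let $g(t)$ be adapted, square integrable and jointly stationary with $u$, with absolutely continuous paths. In the additive case, $g+\beta\cdot u=0$ almost surely implies $\beta=0$. In the gated case, $\chi_kg=0$ almost surely for one $k$ implies $g=0$ almost surely.*

*Proof.* In the first case, the identity holds for all $t$ by continuity. But $\beta\cdot u$ has nonzero quadratic variation unless $\beta=0$.

In the second case, continuity forces $g$ to vanish at every jump into $k$. For $j\neq k$, the expected sum of $g^2$ over jumps $j\to k$ in unit time is $Q_{jk}\,\mathbb E\chi_jg^2$. Hence $\chi_jg=0$ whenever $Q_{jk}>0$. Irreducibility extends this to all $j$. ∎

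We will also differentiate almost sure linear identities between states. Such an identity holds for all times by continuity. Its derivative then holds at almost every time, and hence almost surely at each fixed time by stationarity.

*The activity.* Let $\mathcal C$ be the range of $\mathbb E\,\bar x\bar x^T$. By Lemma A, $\Phi=\mathcal C\oplus\mathbb R^d$ in the additive case and $\Phi=\mathcal C^q$ in the gated case. This gives $\rho$.

*The rank.* Let $\hat A_u$ and $\hat P$ be the maps induced on $\mathbb R^N/\mathcal N$. A weight perturbation $\xi$ induces a linear map $\hat\xi:\Phi\to\mathbb R^N/\mathcal N$, and all such maps arise. They form a space of dimension $\rho o$. We have $J\xi=\hat Pz$, where $z$ is the stationary solution of

$$\dot z=\hat A_uz+\hat\xi\phi.\tag{A1}$$

Suppose that $\hat Pz=0$. Let $\mathcal S$ be the space of linear forms $a$ for which $az$ is almost surely a linear function of $\bar x$. It contains the rows of $\hat P$.

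If $a\in\mathcal S$, differentiation shows that $a\hat A_uz$ is a linear function of $\phi$. In the additive case, Lemma A removes the term in $u$, so $a\hat A\in\mathcal S$. In the gated case, multiply by $\chi_k$ and apply Lemma A to get $a\hat A_k\in\mathcal S$ for every $k$. By the definition of $\mathcal N$, the rows of the products $\hat P\hat A_{k_1}\cdots\hat A_{k_j}$ span all linear forms. Therefore $z=\Gamma\bar x$ for a unique linear map $\Gamma:\mathcal C\to\ker\hat P$.

Conversely, given such a $\Gamma$, the expression $\Gamma\dot{\bar x}-\hat A_u\Gamma\bar x$ is linear in $\phi$. It defines a unique $\hat\xi$ on $\Phi$. By stability, the stationary solution of Eq. (A1) is then $\Gamma\bar x$.

The maps $\hat\xi$ with $\hat Pz=0$ thus form a space of dimension $c(o-m)$. Hence $R=\rho o-c(o-m)$, which is Eq. (6).

*Solutions.* Choose coordinates on $\mathbb R^N/\mathcal N$ that include the $m$ outputs. The quotient is then a stable network with $o$ nodes and the same output. At a solution, this gives $o\ge r$.

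*Generic weights.* For $\lambda>0$, define the filter $\dot\zeta_\lambda=-\lambda\zeta_\lambda+u_1$, with $\chi_1$ in place of $u_1$ in the gated case. These filters and the constant $1$ are linearly independent. Indeed, if $\sum_j a_j\zeta_{\lambda_j}$ is constant, differentiation and Lemma A give $\sum_j a_j=0$ and $\sum_j a_j\lambda_j\zeta_{\lambda_j}=0$. Repeating gives $\sum_j a_j\lambda_j^i=0$ for all $i\ge0$, so all $a_j$ vanish.

The analytic function $\det\mathbb E\,\bar x\bar x^T$ is therefore nonzero at a bank of such filters. The set $\Omega$ is connected, because increasing all leaks moves any stable network into the convex stable set where $A_u+A_u^T<0$ for all $u$. Hence $c=N+1$ almost everywhere. Finally, $o=N$ holds almost everywhere, since it follows from a polynomial rank condition that a chain satisfies. ∎

## Appendix B: Fast learning is exceptional

We prove Theorem 3(c). At a solution $Z$ we have $n_Z=0$. Thus $f(Z)=0$, and

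$$Df(Z)\xi=\mathcal L_Z^{-1}\,\mathbb E[(\partial_\xi n)\phi_Z^T]\in V_M(Z).$$

For output supervision, Eq. (6) and $o\ge r>m$ give $\operatorname{rank}Df(Z)\le m\rho<R(Z)$. For gated networks with $\mu\le r/2$,

$$\mu\rho=\mu qc\le(q-1)rc<c\,[(q-1)o+m]=R(Z).$$

The following lemma therefore completes the proof. It is in the spirit of Brockett's obstruction to stabilization [20], and uses the Lyapunov–Perron method [21].

**Lemma B.** *On an open subset of $\mathbb R^p$, let $f$ be a $C^2$ vector field and let $y$ be a $C^1$ map into a Hilbert space. Let $\mathcal Z$ be a level set of $y$. Suppose that $f(z)=0$ and $\operatorname{rank}Df(z)<\operatorname{rank}Dy(z)$ for all $z\in\mathcal Z$. Then the initial points whose orbits converge to a point of $\mathcal Z$ faster than every power form a null set.*

*Proof.* For $z\in\mathcal Z$, put $G_z=Df(z)$. Let $\Pi_z$ be its spectral projection onto the eigenvalues with negative real part. Then $\operatorname{rank}\Pi_z\le\operatorname{rank}G_z$. For some integer $K$ and all $t\ge0$,

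$$\|e^{tG_z}\Pi_z\|\le K,\qquad\|e^{-tG_z}(I-\Pi_z)\|\le K(1+t)^p.\tag{B1}$$

Near a point where $Dy$ has rank $R$, the set $\mathcal Z$ lies in a $C^1$ manifold of dimension $p-R$. To see this, fix $R$ linear functionals of $y$ with independent differentials.

By separability, $\mathcal Z$ is a countable union of sets $\mathcal Z'$ with the following properties:

* $\mathcal Z'$ lies in an open ball on which $Df$ has Lipschitz constant $L\ge1$;
* $Dy$ has constant rank $R$ on $\mathcal Z'$, and $\mathcal Z'$ lies in a manifold of dimension $p-R$;
* Eq. (B1) holds on $\mathcal Z'$ with a single $K$;
* $\|\Pi_z-\Pi\|\le1/(4K)$ on $\mathcal Z'$, for a fixed projection $\Pi$ of rank less than $R$.

Let $X$ be the set of initial points of fast orbits $z+h(t)$ with limit $z\in\mathcal Z'$ that stay in the ball and satisfy

$$\int_0^\infty(1+t)^p|h(t)|\,dt\le\frac1{8KL}.\tag{B2}$$

Every fast orbit lies in one of these countably many sets $X$ at some integer time. Flow maps are local diffeomorphisms, so it suffices to show that $X$ is null.

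Take two such orbits, and put $k=h_1-h_2$ and $\zeta=z_1-z_2$. Since $f(z_i)=0$, we have $\dot h_i=\tilde G_ih_i$, where $\tilde G_i=\int_0^1Df(z_i+\sigma h_i)\,d\sigma$. Therefore $\dot k=G_{z_1}k+g$, with

$$g=(\tilde G_1-G_{z_1})k+(\tilde G_1-\tilde G_2)h_2,\qquad|g|\le L(|h_1|+|h_2|)(|k|+|\zeta|).$$

Because $k$ decays faster than every power, variation of constants gives

$$k(t)=e^{tG_{z_1}}\Pi_{z_1}k(0)+\int_0^te^{(t-s)G_{z_1}}\Pi_{z_1}g\,ds-\int_t^\infty e^{(t-s)G_{z_1}}(I-\Pi_{z_1})g\,ds.$$

Let $k_*=\sup_t|k(t)|$. Equations (B1) and (B2) give

$$k_*\le K|\Pi_{z_1}k(0)|+\tfrac14(k_*+|\zeta|)\le K|\Pi k(0)|+\tfrac12k_*+\tfrac14|\zeta|.$$

The two initial points therefore differ by at most $2K|\Pi k(0)|+\frac32|\zeta|$. So the initial point is a Lipschitz function of the pair $(z,\Pi h(0))$. These pairs lie in a manifold of dimension $p-R+\operatorname{rank}\Pi<p$, and hence $X$ is null. ∎

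*Slow convergence.* Let $v=\mathbb E[n_W\phi_W^T]$. Along Eq. (7) we have $dv/d\tau=\mathcal K(W)v$, where $\mathcal K=Dv\circ\mathcal L_W^{-1}$ acts on matrices supported on the rows $M$. Suppose that $W(\tau)$ tends to a solution $Z$, and that $\mathcal K(Z)$ has no eigenvalue on the imaginary axis.

Lyapunov's construction on the stable and unstable subspaces gives a quadratic form $\mathcal Q$ with $d\mathcal Q(v)/d\tau\le-|v|^2$ near $Z$. Since $v\to0$, for large $\tau$ we have

$$\int_\tau^\infty|v|^2\,d\tau'\le\mathcal Q(v)\le K|v|^2.$$

Thus $\mathcal Q$ decays exponentially. By Cauchy–Schwarz on unit intervals, so does $\int_\tau^\infty|v|$, and hence so does $|W-Z|$. Theorem 3(c) therefore excludes convergence at *any* rate to such solutions, from almost every initial condition.

## Appendix C: Convergence with enough nudged nodes

We prove Theorem 3(a,b).

*A nondegenerate solution.* A teacher with $r$ nodes has $o=r$, by Theorem 2. It also has $c=r+1$. Otherwise the affine span of its state would be a proper subspace, which is invariant by differentiation and Lemma A. The outputs are independent coordinates on that subspace, since their covariance is nonsingular. Restriction would then give a smaller teacher.

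Append to this teacher $N-r$ of the filters $\zeta_\lambda$, uncoupled from its nodes. By Appendix A we can choose them so that $c=N+1$. Call the resulting solution $Z_0$. At $Z_0$ we have $\Phi=\mathbb R^D$, and $\mathcal N$ is spanned by the last $N-r$ coordinates.

Two small operations preserve the output:

* changing the last $N-r$ rows of $Z_0$ arbitrarily;
* changing coordinates by $x\mapsto x+\Gamma\bar x$, with $\Gamma$ supported on rows $m+1,\dots,r$.

By the description of the kernel in Appendix A, the derivative of the combined operation is a bijection onto $\ker J(Z_0)$. Hence the solutions contain a smooth manifold $\mathcal M$ through $Z_0$ with that tangent space.

*Gradient flow.* Write a nearby $W$ as $Z+h$, with $Z\in\mathcal M$ and $h$ normal to $\mathcal M$. The map $J(Z)$ vanishes on the tangent space and, by continuity, is uniformly injective on the normal space. Moreover,

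$$C=\tfrac12\|J(Z)h\|^2+O(|h|^3),\qquad\nabla C=J(Z)^*J(Z)h+O(|h|^2).\tag{C1}$$

Near $Z_0$ this gives $\lambda C\le|\nabla C|^2\le KC$ for some $\lambda,K>0$. Along gradient flow, $C$ decays exponentially and the speed is at most $\sqrt{KC}$. The total path length is $O(\sqrt{C(W(0))})$. An orbit starting close enough to $Z_0$ therefore stays in this neighborhood and converges exponentially. This proves (a).

*A causal supervisor.* Take $M=\{1,\dots,r\}$. At $Z_0$ every $A_u$ is block diagonal, so $\mathcal L_{Z_0}$ preserves the matrices supported on the rows $M$. Thus $V_M(Z_0)$ consists of all such matrices. It contains $\mathcal R(Z_0)$, because changes to the other rows lie in $\ker J(Z_0)$.

By Eq. (C1), the angle between $\nabla C(W)$ and $\mathcal R(Z_0)$ tends to zero as $W\to Z_0$ off $\mathcal M$. Since $V_M$ varies smoothly, $|\Pi_V\nabla C|^2\ge\frac12|\nabla C|^2$ near $Z_0$. Define

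$$n_W=-\big(\mathcal L_W\Pi_V\nabla C\big)\,\Sigma^{-1}\phi,$$

and cut this off smoothly away from $Z_0$. This supervisor is causal and regular, and it nudges only $M$. Near $Z_0$ its mean update is $-\Pi_V\nabla C$. Hence $dC/d\tau\le-\lambda C/2$, with speed at most $\sqrt{KC}$, and the previous argument proves (b). ∎
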